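# Exponential Relaxation under the Quantum Popov Condition for Analytic Hamiltonian Perturbations, with an Exact Mixing Test in the Passive Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Popov criterion of James, Petersen and Ugrinovskii bounds the second moments of a linear quantum system with an uncertain quadratic Hamiltonian. We show that the same frequency domain condition controls the whole quantum state. The sector bounded perturbation may be non-quadratic, provided its symbol is analytic with bounded Hessian in a complex strip. Every state of finite energy then approaches a finite dimensional invariant set exponentially fast in trace norm. After an arbitrarily small bounded change in the perturbation, this set is a single state. For passive nominal systems satisfying the Popov condition, we give a second frequency domain condition which is necessary and sufficient for exponential convergence to a unique steady state under every such perturbation.

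## I. Introduction

Our starting point is the Popov criterion of James, Petersen and Ugrinovskii [1]. It concerns a linear open quantum system whose Hamiltonian contains an unknown, sector bounded quadratic term. If the nominal system is stable and satisfies a Popov frequency inequality, then the uncertain system is robustly mean square stable. We keep these hypotheses, enlarge the set of perturbations, and strengthen the conclusion from a moment bound to exponential convergence of the density operator.

For linear systems the two conclusions go together, since a Hurwitz drift matrix gives an attracting Gaussian state; e.g., see [2]. For non-quadratic Hamiltonians they differ. A mean square stable system can remember its initial state forever, and we will see this happen under the Popov condition. The difficulty arises when only some modes are damped, as in any multimode system with the single coupling operator used in [1].

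The criterion of [1] refines the small gain theorem of [3]. Petersen [4] extended it to non-quadratic functions of one scalar operator and its adjoint, using a perturbation class defined by operator inequalities rather than by the symbol conditions used here. Guaranteed cost versions appear in [5], and Weyl quantized perturbations in [6]. These results bound second moments or quadratic costs. Lyapunov methods for invariant states are developed in [7], [8]. For the quantum Fokker–Planck equation, [9] proves convergence without a rate for subquadratic perturbations of the potential under a strict Lindblad condition, and [10] obtains an exponential rate for small perturbations.

We consider sector bounded perturbations whose symbols are analytic, with bounded Hessian, in a strip. The sector bound allows an arbitrary constant offset, and the Popov parameter may have either sign. Under the Popov condition we prove the following.

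1. For any linear nominal system, all moments are stable, and states of finite energy converge exponentially to a finite dimensional invariant set. An arbitrarily small bounded change in the perturbation reduces this set to one state (Theorem 2). This contains the main theorem of [1].
2. Suppose the nominal system is passive, in the sense of Observation 1 of [1]. Then every perturbation gives a unique, exponentially attracting steady state if and only if the kernels of two transfer functions are nested at each frequency (Theorem 3). The perturbations themselves need not be passive.

The rates are not explicit, and no exact test is claimed for non-passive nominal systems.

Several tools are borrowed. The passage from a drift inequality to quasi-compactness goes back to [11]. The invariance of supports adapts an idea from [7]. The coherent state estimate is of the kind used in [12], and the subspace construction in Section V comes from geometric control theory [13].

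Section II sets up the dynamics and gives a general convergence theorem. Section III introduces the perturbations. Section IV treats linear nominal systems under the Popov condition, and Section V proves the exact test. Section VI gives a two mode example, and Section VII concludes.

## II. Quantum Systems

The system has $n$ modes, with annihilation operators $a=(q+ip)/\sqrt2$ on $L^2(\mathbb R^n)$. Put
$$x=\begin{bmatrix}q\\p\end{bmatrix},\qquad \Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \Lambda=(1+a^\dagger a)^{1/2}.$$
Here $^*$ denotes the operator adjoint and $^\dagger$ the adjoint transpose. Let $\mathcal S$ be the Schwartz space, and let $\Pi_j$ project onto photon numbers below $j$. The letter $c$ denotes a positive constant which may change from line to line.

Let $\Sigma^j$ consist of the smooth functions on $\mathbb R^{2n}$ with $|\partial^\alpha h(y)|\le c_\alpha(1+|y|)^j$ for all $\alpha$. Let $\mathcal O$ be the set of their Weyl quantizations $\mathrm{Op}(h)$, over all $j$. We use these standard facts; see [14, Chs. 4, 8].

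- $\mathcal O$ is a $*$-algebra of continuous operators on $\mathcal S$, and it contains all operators with Schwartz kernel.
- If $h\in\Sigma^j$, then $\mathrm{Op}(h)$ has *order* $j$. That is, $\Lambda^k\mathrm{Op}(h)\Lambda^{-k-j}$ is bounded for each integer $k$. The bound is controlled by finitely many $c_\alpha$.
- If $h$ or $g$ is a polynomial of degree at most two, then $i[\mathrm{Op}(h),\mathrm{Op}(g)]=\mathrm{Op}((\Omega\nabla h)^T\nabla g)$.

Consider a system $(S,L,H)$ with vacuum inputs, so that $S$ plays no role. We take $L=Nx$ for a complex matrix $N$, and $H=\mathrm{Op}(h)$, where $h$ is real and its derivatives of order two and higher are bounded. States evolve by
$$\dot\rho=\mathcal G_*\rho:=K\rho+\rho K^*+\sum_lL_l\rho L_l^*,\qquad K=-iH-\tfrac12L^\dagger L.\tag{1}$$
Let $\mathcal T_k$ be the Banach space of operators with finite norm $\|\rho\|_k=\mathrm{Tr}|\Lambda^k\rho\Lambda^k|$. Thus $\mathcal T_0$ is the trace class. An operator lying in every $\mathcal T_k$, or equivalently having a Schwartz kernel, is called *smooth*.

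**Lemma 1.** *There is a semigroup $T_t$ of completely positive trace preserving maps which is strongly continuous on each $\mathcal T_k$. For smooth $\rho$, $T_t\rho$ is the only solution of (1) starting at $\rho$ that is continuously differentiable in every $\mathcal T_k$.*

*Proof:* The operators $[H,x_i]$ and $[L_l,\Lambda^2]$ have order one. Hence $[H,\Lambda^{2k}]$ has order $2k$, and $[L_l,\Lambda^{2k}]$ has order $2k-1$. Replace $H,L$ by $\Pi_jH\Pi_j,\Pi_jL\Pi_j$. This gives a bounded generator $\mathcal G_*^{(j)}$, with adjoint $\mathcal G^{(j)}$ and semigroup $T^{(j)}_t$. Since $\Pi_j$ commutes with $\Lambda$,
$$\mathcal G^{(j)}(\Lambda^{2k})=i\Pi_j[H,\Lambda^{2k}]\Pi_j+\mathrm{Re}\sum_l\Pi_jL_l^*\Pi_j[\Lambda^{2k},L_l]\Pi_j\le c_k\Lambda^{2k}$$
uniformly in $j$. Splitting $\rho$ into four positive parts gives $\|T_t^{(j)}\rho\|_k\le2e^{c_kt}\|\rho\|_k$.

Also $\|(\mathcal G_*^{(j)}-\mathcal G_*)\rho\|_k\le cj^{-1/2}\|\rho\|_{k+3}$. By Duhamel's formula, for smooth $\rho$ the sequence $T_t^{(j)}\rho$ is Cauchy in every $\mathcal T_k$, locally uniformly in $t$. Its limit solves (1). The same formula shows that it converges to any solution of the stated kind. This gives uniqueness and the semigroup law, and the rest follows by density. $\Box$

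**Definition 1.** The system is *exponentially mixing* if it has a smooth steady state $\rho_\infty$ such that, for each $k\ge1$, there are $c_1,c_2>0$ with
$$\|T_t\rho-\mathrm{Tr}(\rho)\rho_\infty\|_k\le c_1e^{-c_2t}\|\rho\|_k\qquad\forall\rho\in\mathcal T_k,\ t\ge0.$$

By density, every state then converges to $\rho_\infty$ in trace norm.

**Theorem 1.** *Suppose that for each $k\ge1$ there are $c_0,\alpha>0$ such that all smooth states satisfy*
$$\mathrm{Tr}(\Lambda^{2k}T_t\rho)\le c_0e^{-\alpha t}\,\mathrm{Tr}(\Lambda^{2k}\rho)+c_0.\tag{2}$$
*Then there is a completely positive trace preserving projection $\mathcal P$ of finite rank, commuting with $T_t$, such that for each $k\ge1$ and some $c_1,c_2>0$,*
$$\|T_t\rho-T_t\mathcal P\rho\|_k\le c_1e^{-c_2t}\|\rho\|_k\qquad\forall\rho\in\mathcal T_k.\tag{3}$$
*The range of $\mathcal P$ consists of smooth operators and contains all steady states. Either the system is exponentially mixing, or it has two steady states with orthogonal supports.*

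*Proof:* The map $\sigma\mapsto\Lambda^kT_t(\Lambda^{-k}\sigma\Lambda^{-k})\Lambda^k$ is bounded and completely positive on $\mathcal T_0$. Write it in Stinespring form $\mathrm{Tr}_{\rm env}(W\sigma W^*)$. By (2), $W^*W\le c_0(e^{-\alpha t}+\Lambda^{-2k})$. Since $\sigma-\Pi_j\sigma\Pi_j=(1-\Pi_j)\sigma+\Pi_j\sigma(1-\Pi_j)$, we obtain
$$\|T_t\rho\|_k\le2c_0\|\rho\|_k,\qquad\|T_t(\rho-\Pi_j\rho\Pi_j)\|_k\le3c_0(e^{-\alpha t}+j^{-1})^{1/2}\|\rho\|_k.\tag{4}$$
So the distance from $T_t$ to the finite rank maps on $\mathcal T_k$ tends to zero as $t\to\infty$.

For such a quasi-compact semigroup, the generator has finitely many spectral points in the closed right half plane. They are poles of finite multiplicity, and the semigroup decays exponentially on the complementary spectral subspace [15, Thm. V.3.7]. As $T_t$ is bounded, these points are semisimple and imaginary. This proves (3), with $\mathcal P$ their spectral projection.

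Take $k=1$, and choose $t_i\to\infty$ with $e^{\mu t_i}\to1$ for all these eigenvalues $\mu$. Then $\mathcal P=\lim T_{t_i}$. Eigenvalues on $\mathcal T_k$ are also eigenvalues on $\mathcal T_1$, so the projection on $\mathcal T_k$ is the restriction of $\mathcal P$. By density and finite rank, it has the same range. The limit formula extends $\mathcal P$ to a completely positive trace preserving map on $\mathcal T_0$ which fixes every steady state.

If $\mathcal P$ has rank one, then (3) is exponential mixing. Suppose the rank is larger. By the Choi–Effros theorem [16], the range of the unital completely positive projection $\mathcal P^*$ is a $C^*$-algebra under the product $\mathcal P^*(XY)$. On this finite dimensional algebra, $T_t^*$ and its inverse $\lim T^*_{t_i-t}$ are unital and completely positive. So $T_t^*$ defines a continuous group of automorphisms. Such a group is inner and fixes a maximal abelian subalgebra, which has dimension at least two.

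By duality, $T_t$ has a traceless self-adjoint fixed point $\sigma\neq0$. Its positive and negative parts satisfy $\sigma=T_t\sigma_+-T_t\sigma_-$ and $\mathrm{Tr}\,T_t\sigma_++\mathrm{Tr}\,T_t\sigma_-=\|\sigma\|_0$. Uniqueness of the Jordan decomposition gives $T_t\sigma_\pm=\sigma_\pm$. $\Box$

### A. Supports of Steady States

For a smooth steady state $\rho$, let $D(\rho)$ be the closure in $\mathcal S$ of the span of its eigenvectors with positive eigenvalues.

**Lemma 2.** *Let $D=D(\rho)$. If $\psi\in D$ and $\phi\in\mathcal S$, then $T_t(|\psi\rangle\langle\phi|)$ has range in $D$. So does $T_t(X\rho)$ whenever $X\in\mathcal O$ leaves $D$ invariant. The operators $K$ and $L_l$ leave $D$ invariant.*

*Proof:* Let $\ell$ be a tempered distribution which annihilates $D$. For smooth $\tau$, write $\ell\tau\ell^*$ for the pairing of its kernel with $\ell\otimes\bar\ell$. If $\psi$ is in the span of the eigenvectors, then $|\psi\rangle\langle\psi|\le c\rho$, and so
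$$0\le\ell\,T_t(|\psi\rangle\langle\psi|)\,\ell^*\le c\,\ell\rho\ell^*=0.$$
Complete positivity and the Cauchy–Schwarz inequality give $\ell\,T_t(|\psi\rangle\langle\phi|)=0$. This extends to $\psi\in D$ by continuity, and the Hahn–Banach theorem gives the first claim. The second follows because the spectral decomposition of $\rho$ gives a series $X\rho=\sum p_i|X\psi_i\rangle\langle\psi_i|$ which converges in every $\mathcal T_k$.

Now take $\phi=\psi$ and differentiate at $t=0$:
$$\ell(K\psi)\langle\psi|+\sum_l\ell(L_l\psi)\langle L_l\psi|=0.$$
Applying this to $\ell^*$ gives $\sum_l|\ell(L_l\psi)|^2=0$. It then follows that $\ell(K\psi)=0$. $\Box$

Let $|y\rangle$ be the coherent state centred at $y\in\mathbb R^{2n}$. Normalize $dy$ so that $\int|y\rangle\langle y|\,dy=I$, and write $Q_\rho(y)=\langle y|\rho|y\rangle$. A state is *localized* if $\int e^{\epsilon|y|}Q_\rho\,dy<\infty$ for some $\epsilon>0$.

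Given two smooth localized steady states $\rho_1,\rho_2$, put $D_i=D(\rho_i)$ and
$$\mathcal A=\{X\in\mathcal O:\ \langle\psi_1,X\psi_2\rangle=0\ \ \forall\psi_1\in D_1,\ \psi_2\in D_2\}.\tag{5}$$
For a complex space $\mathcal Z$ of linear forms in $x$, let $\mathcal M(\mathcal Z)\subset\mathcal O$ consist of the operators whose symbols depend only on the real and imaginary parts of these forms. It is the commutant in $\mathcal O$ of the linear forms that commute with $\mathcal Z+\mathcal Z^*$. Hence it is a $*$-algebra. It is also closed under commutators with arbitrary linear forms.

**Lemma 3.** *If $(Y^*)^iY^j\in\mathcal A$ for all $Y\in\mathcal Z$ and $i,j\ge0$, then $\mathcal M(\mathcal Z)\subset\mathcal A$.*

*Proof:* By continuity it suffices to test on eigenvectors $\psi_1,\psi_2$ with positive eigenvalues. Put $\chi(u)=\langle\psi_1,e^{iu^Tx}\psi_2\rangle$. Then
$$e^{-|u|^2/4}\chi(u)=\int e^{iu^Ty}\langle\psi_1|y\rangle\langle y|\psi_2\rangle\,dy.$$
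The integrand is bounded by $c(Q_{\rho_1}+Q_{\rho_2})$, so localization makes $\chi$ real analytic.

Let $u^Tx=Y+Y^*$ with $Y\in\mathcal Z$. Since $[Y,Y^*]$ is a scalar, each power of $u^Tx$ is a combination of the operators $(Y^*)^iY^j$. So $s\mapsto\chi(su)$ has zero Taylor series and vanishes identically. Now $\chi$ is the Fourier transform of the cross Wigner function of $\psi_1,\psi_2$. The marginal of that function in the variables $u^Ty$, for all these $u$ jointly, therefore vanishes. This is the claim. $\Box$

## III. Analytic Perturbations of the Hamiltonian

Let $z=Cx$, where $C$ is a given real $d\times2n$ matrix. We consider $H_2=\mathrm{Op}(f\circ C)$, where $f:\mathbb R^d\to\mathbb R$ extends holomorphically to the strip $|\mathrm{Im}\,z|<r$ and
$$|\nabla^2f(z)|\le\beta\qquad\text{for }|\mathrm{Im}\,z|<r.\tag{6}$$
With $w=\frac12\nabla f$ and a given $\gamma>0$, the sector bound is
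$$|w(z)-z/\gamma|\le|z|/\gamma+\delta\qquad\forall z\in\mathbb R^d.\tag{7}$$
Let $\mathcal W$ be the set of such $H_2$, for arbitrary *bounds* $r>0$ and $\beta,\delta\ge0$. We identify $H_2$ with $f$. Constants do not affect the dynamics, so we assume $f(0)=0$ when convenient.

In [1], the perturbation is a quadratic form in $\zeta=E_1a+E_2a^\#$ and its vector of adjoints $\zeta^\#$. Take $z=\sqrt2\,(\mathrm{Re}\,\zeta,\mathrm{Im}\,\zeta)$, which is a unitary transform of $(\zeta,\zeta^\#)$. The perturbations of [1] become $f=\frac12z^T\Delta z$ with real symmetric $0\le\Delta\le\frac4\gamma I$. They lie in $\mathcal W$ with $\delta=0$.

Let $\mathcal B$ be the space of real functions with a bounded holomorphic extension to some strip. It contains all trigonometric polynomials. Cauchy's estimates give $\mathcal W+\mathcal B\subset\mathcal W$. They also show that (6) bounds every derivative of $f$ of order at least two on $\mathbb R^d$, so Section II applies.

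The next lemma compares the quantum and classical effects of $H_2$.

**Lemma 4.** *Let $f$ satisfy (6) and put $F=f\circ C$. There are $\nu,c>0$, depending only on $C,r,\beta$, with the following property. Suppose $\varphi\in C^1$ and $m>0$ have polynomial growth, $|\nabla\varphi|\le m$, and $\log m$ is $\nu$-Lipschitz. Then every smooth state satisfies*
$$\Big|\int\varphi\,Q_{-i[H_2,\rho]}\,dy-\int(\Omega\nabla F)^T\nabla\varphi\;Q_\rho\,dy\Big|\le c\int m\,Q_\rho\,dy.$$

*Proof:* Choose $\nu$ with $4\nu\|C\|\le r$. Let $F_y$ be $F$ minus its first order Taylor polynomial at $y$, and put $e_y=\mathrm{Op}(F_y)|y\rangle$. The cross Wigner function of two coherent states gives
$$|\langle y'|e_y\rangle|=c\,\Big|\int F_y\big(\tfrac{y+y'}2+\xi\big)\,e^{-\xi^T\xi+i\xi^T\Omega(y-y')}\,d\xi\Big|.$$
By (6), $|F_y(y+\xi)|\le c|\xi|^2$ for $|\mathrm{Im}\,\xi|\le3\nu$. Shift the contour by an imaginary vector of length $3\nu$ in the direction $\Omega(y-y')$. Together with $|\langle y'|y\rangle|=e^{-|y-y'|^2/4}$, this yields
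$$|\langle y'|e_y\rangle|+|\langle y'|y\rangle|\le ce^{-2\nu|y-y'|}.\tag{8}$$

We have $H_2|y\rangle=(F(y)+\nabla F(y)^T(x-y))|y\rangle+e_y$. A linear Hamiltonian $u^Tx$ translates $Q$ with velocity $\Omega u$. Hence, for every smooth $\tau$,
$$Q_{-i[H_2,\tau]}(y)=-(\Omega\nabla F)^T\nabla Q_\tau(y)+\mathrm{Tr}(\tau\Theta_y),\qquad\Theta_y=i(|e_y\rangle\langle y|-|y\rangle\langle e_y|).\tag{9}$$
The left side integrates to zero. So does the first term on the right, since $\Omega\nabla F$ is divergence free. Taking $\tau=|y''\rangle\langle y'|$ gives $\int\langle y'|\Theta_y|y''\rangle\,dy=0$.

After an integration by parts in (9), the quantity to be estimated is therefore
$$\int\varphi(y)\mathrm{Tr}(\rho\Theta_y)\,dy=\iiint(\varphi(y)-\varphi(y'))\langle y'|\Theta_y|y''\rangle\langle y''|\rho|y'\rangle\,dy\,dy'\,dy''.$$
Put $s=|y-y'|+|y-y''|\ge|y'-y''|$. By the assumptions, (8) and positivity of $\rho$, the three factors are bounded by
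$$se^{\nu s/2}\sqrt{m(y')m(y'')},\qquad ce^{-2\nu s},\qquad\sqrt{Q_\rho(y')Q_\rho(y'')}.$$
Integrating in $y$ leaves at most $c\iint e^{-\nu|y'-y''|}\sqrt{(mQ_\rho)(y')\,(mQ_\rho)(y'')}\,dy'dy''$. Young's convolution inequality completes the proof. $\Box$

## IV. The Linear Case

From now on $H=H_1+H_2$, with $H_1=\frac12x^TRx$ and $R$ real symmetric. Define
$$A=\Omega\big(R+\mathrm{Im}(N^\dagger N)\big),\qquad B=2\Omega C^T,\qquad G(s)=C(sI-A)^{-1}B.$$
The *Popov condition* consists of two requirements:

(i) The matrix $A$ is Hurwitz.

(ii) For some $\theta\in\mathbb R$,
$$\gamma I-(1+i\theta\omega)G(i\omega)-(1-i\theta\omega)G(i\omega)^\dagger>0\qquad\forall\omega\in[-\infty,\infty].\tag{10}$$

Our $A$ and $G$ are unitarily similar to those of [1]. So for $\theta\ge0$ this is exactly the hypothesis used there. We assume the Popov condition throughout Sections IV and V.

The first lemma is the classical Lur'e–Postnikov construction for the vector field $b(y)=Ay+Bw(Cy)$. It leaves a margin in the sector, which we will need later.

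**Lemma 5.** *There is $\eta>0$ with the following property. Suppose $f$ satisfies (6) and*
$$|w(z)-z/\gamma|\le(1/\gamma+\eta)|z|+\delta\qquad\forall z\in\mathbb R^d.\tag{11}$$
*Then there is a smooth function $U\ge1$ with*
$$c^{-1}(1+|y|^2)\le U\le c(1+|y|^2),\quad|\nabla U|\le c\sqrt U,\quad|\nabla^2U|\le c,\quad b^T\nabla U\le-2\alpha U+c.$$
*The constants $c,\alpha>0$ depend on $f$ only through its bounds.*

*Proof:* For Hurwitz $A$, the strict Kalman–Yakubovich–Popov lemma [17] makes (10) equivalent to the existence of a real symmetric $P$ and $\epsilon>0$ such that, for all real $y,w$,
$$2(Py+\theta C^Tw)^T(Ay+Bw)+2w^TCy-\gamma|w|^2\le-\epsilon(|y|^2+|w|^2).\tag{12}$$
Put $w=\lambda Cy$ with $0\le\lambda\le2/\gamma$, and let $P_\lambda=P+\theta\lambda C^TC$. Then (12) gives $2y^TP_\lambda(A+\lambda BC)y\le-\epsilon|y|^2$, so $P_\lambda$ is nonsingular. Since $A$ is Hurwitz, $P_0>0$. By continuity, $P_{2/\gamma}>0$.

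Integrating (11) along rays gives
$$-\eta|z|^2-2\delta|z|\le f(z)\le(2/\gamma+\eta)|z|^2+2\delta|z|.$$
Let $U=y^TPy+\theta f(Cy)+c$. For small $\eta$ and large $c$, the lower bound on $U$ follows from $P_0>0$ if $\theta\ge0$, and from $P_{2/\gamma}>0$ if $\theta<0$. The upper bounds follow from (6) and $|w(0)|\le\delta$. Finally, (12) and (11) give
$$b^T\nabla U\le-\epsilon|y|^2+\gamma|w|^2-2w^TCy\le-\epsilon|y|^2+(2\eta+\gamma\eta^2)|Cy|^2+c(1+|y|),$$
which suffices for small $\eta$. $\Box$

Call $f$ *admissible* if it satisfies (6) and (11). Every $f\in\mathcal W$ is admissible.

**Lemma 6.** *If $f$ is admissible, then (2) holds for every $k$, with constants that depend on $f$ only through its bounds. Every steady state is smooth and localized.*

*Proof:* The nominal linear system acts on $Q_\rho$ as $-\mathrm{div}(Ay\,Q_\rho)$ plus a constant coefficient combination of second derivatives. Let $\varphi,m$ be as in Lemma 4, with also $|\nabla^2\varphi|\le m$. Then
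$$\int\varphi\,Q_{\mathcal G_*\rho}\,dy\le\int(b^T\nabla\varphi+cm)\,Q_\rho\,dy.\tag{13}$$

Take $\varphi=U^k$ and $m=c(2k/\nu+|y|)^{2k-1}$. By Lemma 5, $b^T\nabla\varphi+cm\le-\alpha U^k+c$. The integral $\int U^kQ_\rho\,dy$ is comparable to $\mathrm{Tr}(\Lambda^{2k}\rho)$, because
$$\int(|y|^2/2)^k\,|y\rangle\langle y|\,dy=\prod_{i=0}^{k-1}(a^\dagger a+n+i).$$
Gronwall's inequality now gives (2). By Theorem 1, steady states are smooth.

Let $\rho$ be a steady state and put $u=\sqrt U$. The first and second derivatives of $u$ are bounded, and $b^T\nabla u\le-\alpha u+c$. Fix $\epsilon>0$ with $\epsilon\sup|\nabla u|\le\nu$, and let $m_j=(1+\epsilon u/j)^{j-1}$. Apply (13) with $\varphi=(1+\epsilon u/j)^j$ and $m=cm_j$ to get
$$0\le\int(c'-\epsilon\alpha u)\,m_jQ_\rho\,dy,$$
where $c'$ does not depend on $j$. The bracket is at most $-1$ when $u\ge u_0:=(c'+1)/(\epsilon\alpha)$. Hence $\int m_jQ_\rho\,dy\le(c'+1)e^{\epsilon u_0}$. Fatou's lemma gives $\int e^{\epsilon u}Q_\rho\,dy<\infty$. $\Box$

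Write $T^f_t$ for the semigroup with perturbation $f$. We call $f$ *mixing* if the resulting system is exponentially mixing.

**Lemma 7.** *Let $f_i$ be admissible with common bounds, and let $f_i\to f$ locally uniformly in the strip. Suppose $f$ is mixing. Then for each $k\ge1$ there is $t>0$ such that, for all large $i$,*
$$\|T_t^{f_i}\rho\|_k\le\tfrac12\|\rho\|_k\qquad\text{whenever }\mathrm{Tr}\,\rho=0.\tag{14}$$

*Proof:* Put $\rho'=\Pi_j\rho\Pi_j$ and write
$$T^{f_i}_t\rho=T^f_t\rho+(T^{f_i}_t-T^f_t)(\rho-\rho')+(T^{f_i}_t-T^f_t)\rho'.$$
By mixing, Lemma 6 and (4), we can fix $t$ and $j$ so that the first two terms together have norm at most $\|\rho\|_k/4$ for all $i$.

Cauchy's estimates give $(f_i-f)\circ C\to0$ in $\Sigma^3$. By Duhamel's formula, $T^{f_i}_t\tau\to T^f_t\tau$ in $\mathcal T_k$ for each smooth $\tau$. Since $\rho'$ lies in a fixed finite dimensional space of smooth operators, the last term is eventually at most $\|\rho\|_k/4$. $\Box$

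We can now state the result for general linear nominal systems.

**Theorem 2.** *Suppose the Popov condition holds, and let $f\in\mathcal W$.*

*(a) The bound (2) holds for every $k$. In particular, the uncertain system is robustly mean square stable in the sense of [1].*

*(b) The exponential convergence (3) holds with a projection $\mathcal P$ of finite rank. The system is exponentially mixing if and only if it has only one steady state.*

*(c) There is $g\in\mathcal B$ such that $f+sg$ is mixing for all real $s$ outside a set with no accumulation point. In particular, this holds for all small $s\ne0$. If $f$ is itself mixing, as every quadratic form in $\mathcal W$ is, then every $g\in\mathcal B$ has this property.*

*Proof:* Parts (a) and (b) follow from Lemma 6 and Theorem 1. Mean square stability is the case $k=1$ of (2), extended to states of finite energy by density.

We prove (c) in three steps. First let $f$ be a quadratic form. Then $b(y)=A_fy$ is linear, and $A_f$ is Hurwitz by Lemma 5. The characteristic function of $T_t\rho$ at $u$ is that of $\rho$ at $e^{A_f^Tt}u$, multiplied by a Gaussian factor which does not depend on $\rho$. Its limit is independent of $\rho$. So the steady state is unique and $f$ is mixing.

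Next consider a line $f+sg$, with $f\in\mathcal W$ and $g\in\mathcal B$, which contains a mixing point. The operator $\mathrm{Op}(g\circ C)$ has order zero, so it gives a bounded perturbation of the generator on $\mathcal T_1$. Restrict $I-T_1^{f+sg}$ to the traceless elements of $\mathcal T_1$. The Dyson series extends it to an entire function of $s$. For real $s$ it is Fredholm by (3), and by (b) it is invertible exactly when $f+sg$ is mixing.

A holomorphic Fredholm family on a connected open set which is invertible at one point is invertible outside a set with no accumulation point there [18, Sec. XI.8]. Applied in a neighbourhood of the real axis, this proves the assertion for such a line.

It remains to find such a line through an arbitrary $f\in\mathcal W$. Assume $r\le\frac12$, and for $0<\epsilon\le\frac12$ put
$$v=\epsilon(1+z^Tz)^\epsilon,\qquad\chi_\epsilon=e^{-v},\qquad f_\epsilon=(1-\chi_\epsilon)f.$$
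In the strip, $\mathrm{Re}(1+z^Tz)\ge\frac34+|\mathrm{Re}\,z|^2$. So $v$ is holomorphic there, $\mathrm{Re}\,v\ge|v|/2$, and $|\nabla^jv|\le c\epsilon|v|(1+|z|)^{-j}$ for $j=1,2$. Therefore
$$|\chi_\epsilon|\le1,\qquad|\nabla^j\chi_\epsilon|\le c\epsilon(1+|z|)^{-j},\quad j=1,2.$$
Since $|\nabla^jf|\le c(1+|z|)^{2-j}$ for $j\le2$, the Hessians of $f_\epsilon$ are uniformly bounded in the strip. For real $z$,
$$|\tfrac12\nabla f_\epsilon-z/\gamma|\le(1-\chi_\epsilon)|w-z/\gamma|+\chi_\epsilon|z|/\gamma+c\epsilon(1+|z|).$$
Thus, for small $\epsilon$, the $f_\epsilon$ are admissible with common bounds. As $\epsilon\to0$ they converge locally uniformly to $0$, which is mixing. By Lemma 7, some $f_\epsilon$ has only one steady state, and so is mixing. Finally, $\chi_\epsilon$ decays faster than any power in the strip. Hence $g=-\chi_\epsilon f$ lies in $\mathcal B$, and $f+g=f_\epsilon$. $\Box$

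## V. Uniqueness of the Steady State

We now ask when *every* element of $\mathcal W$ is mixing. The following lemma holds for any linear nominal system. Write $\mathrm{ad}\,X=i[H_1,X]$, and let $D_1,D_2,\mathcal A$ be associated with two steady states as in (5).

**Lemma 8.** *Let $\mathcal Y\subset\mathcal Z$ be complex spaces of linear forms. Suppose that $\mathcal Y$ contains every $L_l$ and leaves $D_1$ and $D_2$ invariant. Suppose also that $\mathrm{ad}\,\mathcal Z\subset\mathcal Z+\mathrm{ad}\,\mathcal Y$ and $H_2\in\mathcal M(\mathcal Z)$. Then $\mathcal M(\mathcal Z)\not\subset\mathcal A$.*

*Proof:* Put $\mathcal Z_k=\mathcal Z+\mathrm{ad}\,\mathcal Y+\dots+\mathrm{ad}^k\mathcal Y$ and $\mathcal M_k=\mathcal M(\mathcal Z_k)$. Then $\mathrm{ad}\,\mathcal Z_k\subset\mathcal Z_{k+1}$, and the chain rule for symbols gives $\mathrm{ad}\,\mathcal M_k\subset\mathcal M_{k+1}$. Also
$$[X,K]=\mathrm{ad}\,X+[iH_2+\tfrac12L^\dagger L,X],\qquad iH_2+\tfrac12L^\dagger L\in\mathcal M_0.$$
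Hence $[\mathcal M_k,K]\subset\mathcal M_{k+1}$, and $[Y,K]\in\mathrm{ad}\,Y+\mathcal M_0$ for every linear form $Y$. By induction, the $(k+1)$-fold commutator of $Y\in\mathcal Y$ with $K$ lies in $\mathrm{ad}^{k+1}Y+\mathcal M_k$. By Lemma 2, it leaves each $D_i$ invariant.

Suppose $\mathcal M_k\subset\mathcal A$. Since $\mathcal M_k$ is a $*$-algebra, the spaces $D_i'=\mathrm{span}\,\mathcal M_kD_i$ are orthogonal. We have just seen that $Y'=\mathrm{ad}^{k+1}Y$ maps $D_i$ into $D_i'$. Since $[Y',\mathcal M_k]\subset\mathcal M_k$, it maps $D_i'$ into itself. So $\mathcal Z_{k+1}$ leaves both $D_i'$ invariant, and Lemma 3 gives $\mathcal M_{k+1}\subset\mathcal A$.

For large $k$ we have $\mathcal M_k=\mathcal O$, because a stable linear quantum system is observable (cf. [19]). To see this, let $V$ be the space of real $y$ with $N(\Omega R)^jy=0$ for all $j\ge0$. It is $A$-invariant, and $A^T\Omega y=Ry=-\Omega Ay$ for $y\in V$. If $V\ne0$, then $A$ has eigenvalues $\mu$ and $-\mu$, contrary to (i).

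Thus $\mathcal M_0\subset\mathcal A$ would imply $\mathcal A=\mathcal O$. But $|\psi_1\rangle\langle\psi_2|\notin\mathcal A$ for nonzero $\psi_i\in D_i$. $\Box$

The nominal system is called *passive* if, up to a constant in $H_1$,
$$H_1=a^\dagger M_1a,\qquad L=N_1a,\qquad\zeta=E_1a,\qquad z=\sqrt2\,(\mathrm{Re}\,\zeta,\mathrm{Im}\,\zeta).$$
This is the case singled out in Observation 1 of [1]. Put $A_1=-iM_1-\frac12N_1^\dagger N_1$ and
$$G_1(s)=iE_1(sI-A_1)^{-1}E_1^\dagger,\qquad G_L(s)=N_1(sI-A_1)^{-1}E_1^\dagger.$$
The function $G_1$ is the one used for the Popov plot in [1]. Up to a constant factor, $G_L$ is the transfer function from the perturbing force to the output field.

**Theorem 3.** *Suppose the nominal system is passive and satisfies the Popov condition. Then the system is exponentially mixing for every $H_2\in\mathcal W$ if and only if*
$$\ker G_L(i\omega)\subset\ker G_1(i\omega)\qquad\forall\omega\in\mathbb R.\tag{15}$$
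*In that case, the constants in Definition 1 can be chosen to depend on $H_2$ only through its bounds $r,\beta,\delta$.*

*Proof:* Let $\mathcal E$ be the range of $E_1^\dagger$, and define
$$V_\omega=\{v\in\mathbb C^n:\ N_1v=0,\ (\omega+M_1)v\in\mathcal E\}=(i\omega-A_1)^{-1}E_1^\dagger\ker G_L(i\omega).$$
Condition (15) says that $V_\omega\perp\mathcal E$ for every real $\omega$.

*Necessity.* Suppose $v\in V_\omega$ has a nonzero projection $v'$ onto $\mathcal E$. Put $\xi=(\omega+M_1)v\in\mathcal E$. The number $v'^\dagger\xi=v^\dagger\xi$ is real, so some Hermitian map $\Delta_1$ on $\mathcal E$ satisfies $\Delta_1v'=-\xi$.

Factor the Hilbert space into the Fock spaces of $\mathcal E$ and $\mathcal E^\perp$. On the first factor, take the operator which equals $\Delta_1$ on one photon states and vanishes on all other number sectors. Let $H_2$ be its tensor product with the identity. Its symbol is a polynomial times a Gaussian in the quadratures of $\mathcal E$, which are linear functions of $z$. Thus $H_2\in\mathcal B\subset\mathcal W$.

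The vacuum and the one photon state with wave function $v$ are eigenvectors of $H$, and both are annihilated by $L$. They give two steady states.

*Sufficiency.* Assume (15), and suppose some $H_2\in\mathcal W$ is not mixing. By Theorem 1 and Lemma 6, there are smooth localized steady states $\rho_1,\rho_2$ with $D_1\perp D_2$. We will contradict Lemma 8.

*Step 1: a decomposition of the annihilation operators.* Let $\mathcal X$ be the space of forms $ua$, identified with row vectors $u$. Define $\Gamma u=-uA_1$. This is the commutator $[-iH_1-\frac12L^\dagger L,\,\cdot\,]$ on $\mathcal X$. The forms in $\mathcal X_0=\{u:uE_1^\dagger=0\}$ commute with $z$, and hence with $H_2$. Therefore
$$[K,Y]=\Gamma Y\qquad\forall Y\in\mathcal X_0.\tag{16}$$
Let $\mathcal Y\subset\mathcal X$ be the smallest subspace which contains every $L_l$ and satisfies $\Gamma(\mathcal Y\cap\mathcal X_0)\subset\mathcal Y$. By Lemma 2 and (16), $\mathcal Y$ leaves $D_1$ and $D_2$ invariant.

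Under the pairing $uv$, the space $V_\omega$ is the annihilator of $\mathrm{span}\{L_l\}+(\Gamma+i\omega)\mathcal X_0$. For $v\in V_\omega$, the space $\{u:uv=0\}$ has both defining properties of $\mathcal Y$, and so contains $\mathcal Y$. Hence
$$V_\omega\ \text{ is the annihilator of }\ \mathcal Y+(\Gamma+i\omega)\mathcal X_0.\tag{17}$$
By (15), a nonzero $v\in V_\omega$ is an eigenvector of the compression of $M_1$ to $\mathcal E^\perp$, with eigenvalue $-\omega$. So $V_\omega=0$ for some $\omega$. For that $\omega$, the map $\Gamma+i\omega$ induces a surjection from $\mathcal X_0/(\mathcal Y\cap\mathcal X_0)$ onto $\mathcal X/\mathcal Y$. Counting dimensions gives $\mathcal X=\mathcal Y+\mathcal X_0$.

Choose $\mathcal X_1\subset\mathcal X_0$ with $\mathcal X=\mathcal Y\oplus\mathcal X_1$. Let $\Gamma_1:\mathcal X_1\to\mathcal X_1$ be $\Gamma$ followed by projection along $\mathcal Y$. Denote its generalized eigenspaces by $\mathcal X(\mu)$, and put
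$$\mathcal X_\pm=\bigoplus_{\pm\mathrm{Re}\,\mu>0}\mathcal X(\mu),\qquad\mathcal X_c=\bigoplus_{\mathrm{Re}\,\mu=0}(\Gamma_1-\mu)\mathcal X(\mu),\qquad\mathcal Z=\mathcal Y\oplus\mathcal X_+\oplus\mathcal X_c\oplus\mathcal X_-.$$
The space in (17) equals $\mathcal Y\oplus(\Gamma_1+i\omega)\mathcal X_1$. The intersection of these spaces over real $\omega$ is $\mathcal Z$. Thus $\mathcal Z$ consists of the forms which annihilate every $V_\omega$. By (15) it contains the rows of $E_1$, so $H_2\in\mathcal M(\mathcal Z)$.

Moreover, $\mathrm{ad}+\Gamma$ maps $\mathcal X$ into $\mathrm{span}\{L_l\}$, and $\mathcal Z\cap\mathcal X_1$ is $\Gamma_1$-invariant. Hence $\mathrm{ad}\,\mathcal Z\subset\mathcal Z+\mathrm{ad}\,\mathcal Y$. All the hypotheses of Lemma 8 hold.

*Step 2: $\mathcal X_+\oplus\mathcal X_c$ leaves each $D_i$ invariant.* Let $Y\in\mathcal X_1$. It commutes with $L$, so (16) and stationarity give $\mathcal G_*(Y\rho_i)=(\Gamma Y)\rho_i$. Let $\ell$ be a tempered distribution annihilating $D_i$. Since $\Gamma Y-\Gamma_1Y\in\mathcal Y$, Lemma 2 gives
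$$\frac d{dt}\,\ell\,T_t(Y\rho_i)=\ell\,T_t\big((\Gamma_1Y)\rho_i\big).$$
This is a closed linear system, with solution $\ell\,T_t(Y\rho_i)=\ell\,(e^{t\Gamma_1}Y)\rho_i$. By (4) it is bounded for $t\ge0$. For $Y\in\mathcal X(\mu)$ it equals
$$e^{\mu t}\sum_{j\ge0}\frac{t^j}{j!}\,\ell\,\big((\Gamma_1-\mu)^jY\big)\rho_i.$$
Boundedness forces every coefficient to vanish if $\mathrm{Re}\,\mu>0$, and every coefficient with $j\ge1$ to vanish if $\mathrm{Re}\,\mu=0$. So $Y\rho_i$ has range in $D_i$ for all $Y\in\mathcal X_+\oplus\mathcal X_c$. By continuity, $YD_i\subset D_i$.

*Step 3: $X^*X'\in\mathcal A$ for all polynomials $X,X'$ in $\mathcal X_-$.* Take $X,X'$ homogeneous and use induction on their total degree. The case of degree zero is $D_1\perp D_2$.

Fix $\psi_i\in D_i$ and put $\tau_t=T_t(|\psi_2\rangle\langle\psi_1|)$. By Lemma 2, $\tau_t$ has range in $D_2$ and $\tau_t^*$ has range in $D_1$. If $Z\in\mathcal A$, then $Z\tau_t$ vanishes on $D_1^\perp$ and has range in $D_1^\perp$. So $\mathrm{Tr}(Z\tau_t)=0$.

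Define $J_t(X,X')=\mathrm{Tr}(X'\tau_tX^*)$. The operators $X,X'$ commute with $L$, and $\mathrm{Tr}\,\mathcal G_*(X'\tau_tX^*)=0$. Hence
$$\dot J_t(X,X')=-J_t([K,X],X')-J_t(X,[K,X']).$$
Extend $\Gamma_1$ to polynomials as a derivation. By (16), $[K,X]-\Gamma_1X$ is a sum of terms $X''Y$, where $Y\in\mathcal Y$ and $X''$ is a polynomial in $\mathcal X_-$ of lower degree. The same holds for $X'$. These terms contribute nothing, by the induction hypothesis and the invariance of $D_i$ under $\mathcal Y$. We may therefore replace $[K,\cdot\,]$ by $\Gamma_1$, which gives
$$\langle\psi_1,X^*X'\psi_2\rangle=J_0(X,X')=J_t(e^{t\Gamma_1}X,e^{t\Gamma_1}X').$$
The forms $J_t$ are uniformly bounded by (4), and $\Gamma_1$ is Hurwitz on $\mathcal X_-$. So the right side tends to zero when the total degree is positive. This completes the induction.

*Step 4: conclusion.* The elements of $\mathcal Z$ commute. By Steps 1 and 2, each polynomial in $\mathcal Z$ is a sum of terms $XX''$, where $X$ is a polynomial in $\mathcal X_-$ and $X''$ leaves both $D_i$ invariant. Step 3 and Lemma 3 now give $\mathcal M(\mathcal Z)\subset\mathcal A$. This contradicts Lemma 8.

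*Uniformity.* Fix $k$ and the bounds. We claim that for some $t_0$, every $f\in\mathcal W$ with these bounds satisfies the inequality in (14) at time $t_0$. Otherwise, choose $f_i$ violating it at time $i$, with $f_i(0)=0$. By Montel's theorem, a subsequence converges locally uniformly to some $f\in\mathcal W$, which is mixing. Let $t$ be given by Lemma 7. By (4), along this subsequence the norm of $T_i^{f_i}$ on traceless operators is eventually at most $c\,2^{-\lfloor i/t\rfloor}$. This is a contradiction.

The claim and (4) give uniform exponential decay on traceless operators. Finally, (2) bounds $\|\rho_\infty\|_k$ uniformly. $\Box$

**Observation 1.** Lemma 8 also gives a sufficient condition for nominal systems which need not be passive. Suppose each component of $z$ is a real linear combination of the operators $\mathrm{Re}\,L_l$ and $\mathrm{Im}\,L_l$. Take $\mathcal Y=\mathcal Z=\mathrm{span}\{L_l\}$. If $D_1\perp D_2$, then Lemmas 2 and 3 give $\mathcal M(\mathcal Z)\subset\mathcal A$, which is impossible. In this case the Popov condition alone makes every element of $\mathcal W$ mixing.

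## VI. Illustrative Example

Consider two cavity modes which radiate into one common field, with the perturbation acting on the first mode:
$$M_1=\begin{bmatrix}0&\lambda\\\bar\lambda&1\end{bmatrix},\qquad L=a_1+a_2,\qquad\zeta=a_1,\qquad\lambda\in\mathbb C.$$
The kernel of $N_1$ is spanned by $(1,-1)^T$, which is never an eigenvector of $M_1$. So $A_1$ is Hurwitz, and (10) holds with $\theta=0$ whenever $\gamma>4\|G_1\|_\infty$. Fix such a $\gamma$. By Theorem 2, the system is robustly mean square stable. The two transfer functions are
$$G_1(s)=\frac{i(s+i+\frac12)}{\det(sI-A_1)},\qquad G_L(s)=\frac{s+i-i\bar\lambda}{\det(sI-A_1)}.$$
Thus (15) holds exactly when $\mathrm{Im}\,\lambda\ne0$.

If $\mathrm{Im}\,\lambda\ne0$, Theorem 3 gives exponential convergence to a unique steady state for every $f\in\mathcal W$. This includes a saturated Kerr term combined with a Josephson term and a coherent drive,
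$$f(z)=\chi\frac{|z|^4}{1+|z|^2}-E_J\cos z_1+e^Tz,\qquad0\le\chi\le2/\gamma,$$
with no restriction on the real parameters $E_J$ and $e$.

If $\lambda$ is real, take $f(z)=2(2|z|^2-1)e^{-|z|^2}$. Then $H_2$ is the projection onto the one photon state of the first mode. Both $|0,0\rangle$ and $(|1,0\rangle-|0,1\rangle)/\sqrt2$ give steady states. So the Popov condition alone does not imply uniqueness, and $\mathcal P$ in Theorem 2(b) cannot in general be taken to have rank one.

## VII. Conclusions

For sector bounded perturbations which are analytic with bounded Hessian in a strip, the quantum Popov condition gives exponential convergence of finite energy states to a finite dimensional set. An arbitrarily small bounded change in the perturbation makes the system exponentially mixing. For passive nominal systems satisfying the Popov condition, mixing under all such perturbations is equivalent to the frequency domain test (15). Explicit rates, and an exact test for non-passive nominal systems, are not obtained here.
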